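\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[a4paper, total={5.7in, 9.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\zh}{\hat{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{Finding the Distance to a Convex Cone\\ in a Nearly Optimal Number of Parallel Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Euclidean distance from a unit vector to the cone generated by $m$ points of $\mathbb{R}^n_+$, when the points are accessible only through an optimization subproblem. Fattahi, Dasu, and Ahmadi obtained error $\Oh(\rho/k)$ after $k$ successive subproblems, where the parameter $\rho$ can be arbitrarily large. We give a randomized algorithm that solves independent subproblems in parallel. Its error after $k$ rounds is
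$$\Oh\Big(\min\Big\{\frac{\rho}{k},\ \frac{\rho\log m}{k^3},\ \frac{n\log n}{k^3}\Big\}\Big).$$
It reaches a feasible point with certified error $\epsilon$ after an expected total of $\Oh(\min\{\rho,n\}/\epsilon)$ subproblems, so the shorter schedule does not increase the order of their number. We also prove a lower bound. With $Q\ge n^2$ subproblems per round and $k\le c\sqrt{n/\log Q}$ rounds, the best possible error is $\min\{1,\rho/k,n/(k^3\log Q)\}$, up to a factor $\Oh(\log n)$. The lower bound holds for binary points, even if the subproblems may have arbitrary objectives and side constraints.

\textbf{Subject classifications:} Frank-Wolfe; Column Generation; Parallel Algorithms; Oracle Complexity.
\end{abstract}

\section{Introduction}

Let $\Y$ be a set of $m$ points in $\mathbb{R}^n_+$. We want the point of the cone generated by $\Y$ that is nearest to a given target. When $\Y$ is the solution set of a Binary Linear Program (BLP), $m$ may be exponential in $n$, and each generator has to be found by solving a mixed-integer linear program (MILP). Independent MILPs can be solved at the same time. Two costs are therefore relevant: the total number of MILPs, which we refer to as \emph{calls}, and the number of successive batches, which we refer to as \emph{rounds}.

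\citet{FDA} met this problem in automobile manufacturing, where the generators are the configurations that can be built and the target is a demand forecast. They intersect the cone with a hyperplane and prove that the Frank-Wolfe Algorithm (FWA) stays in a compact part of the section. For a unit target, their bound on the error after $k$ iterations is $4\rho/(k+2)$, where $\rho$ is the largest squared length of a generator scaled to the hyperplane. Error $\epsilon$ thus takes $\Oh(\rho/\epsilon)$ calls and as many rounds. No function of $n$ bounds $\rho$, even for binary points.

Sequential variants of the FWA converge geometrically, at rates governed by the geometry of the generators \citep{LJ,Locatello}. Cutting-plane methods avoid this dependence, but their guarantees require at least order $n$ successive calls \citep{Vaidya,Halbey}. The method of \citet{DLPS} is accelerated and free of $\rho$, but needs an explicit list of the generators. \citet{DBBT} use parallel calls in randomly perturbed directions to reach the rate $1/k^2$, with a constant that depends on the dimension and the size of the domain.

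The closest results concern parallel minimization of a Lipschitz convex function by random smoothing \citep{DBW}. \citet{Bubeck} need $\tilde\Oh(n^{1/3}\epsilon^{-2/3})$ rounds on the Euclidean ball, and \citet{Resque} achieve this with nearly the sequential number of queries. Here $\tilde\Oh$ and $\tilde\Omega$ hide logarithmic factors. Applied with restarts to the dual of the problem on the section, these methods estimate its optimal value in $\tilde\Oh((n\rho/\epsilon)^{1/3})$ rounds. \citet{CGJS} observe that the bound $\tilde\Oh(n^{1/3}\epsilon^{-2/3})$ also holds for $\ell_\infty$-Lipschitz functions on the cube. In the other direction, $\tilde\Omega(n^{1/3})$ rounds can be necessary \citep{Nem,DG}, and \citet{Bubeck} show that parallelism does not improve on the Euclidean subgradient method during the first $\tilde\Omega(\sqrt n)$ rounds.

In this paper, we reduce the number of rounds for the cone problem to $\Oh((n\log n/\epsilon)^{1/3})$, for every $\rho$ and $m$ (Theorem \ref{upper}). The exponent comes from the smoothing methods above, and a truncation of the cone lets us use the observation of \citet{CGJS}. Our algorithm returns a nonnegative combination of generators with a certificate of accuracy, and it loses no logarithmic factor in the number of calls. We then show that this number of rounds is optimal up to logarithmic factors for all $\epsilon\ge n^{-1/2}$ below a fixed constant (Theorem \ref{lower}). The lower bound thus matches the accelerated rate over a whole polynomial range of accuracies, which to our knowledge earlier lower bounds do not. We claim no improvement over cutting-plane methods in the total number of calls at high accuracy.

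\section{Problem Description}

Let $\Z$ be the convex cone generated by $\Y$, let $\zh\in\mathbb{R}^n_+\setminus\{0\}$ be the target, and let $z^*$ be its projection onto $\Z$. Norms without a subscript are Euclidean. For $z\in\Z$, define
$$P(z):=\zh^Tz-\tfrac12\|z\|^2,\qquad \err(z):=\|z-\zh\|^2-\|z^*-\zh\|^2=2\big(P(z^*)-P(z)\big).$$
If $z$ is the projection of $\zh$ onto a closed convex cone and $x$ is any point of that cone, the optimality conditions give
\begin{equation}\label{proj}
(\zh-z)^Tx\le0=(\zh-z)^Tz,\qquad P(z)=\tfrac12\|z\|^2,\qquad P(z)-P(x)\ge\tfrac12\|z-x\|^2.
\end{equation}
A nonzero generator $y$ with a positive coefficient in $z^*$ satisfies $\zh^Ty=z^{*T}y>0$. We may therefore discard the generators with $\zh^Ty=0$, which for a BLP takes one linear constraint. We assume that some generator remains, since otherwise $z^*=0$.

A \emph{call} solves the problem
$$\mathcal{M}(c,w):\quad\max\{c^T(\lambda y)\ :\ y\in\Y,\ \lambda\ge0,\ w^T(\lambda y)=1\},$$
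where $w\ge0$ and $w^Ty>0$ on $\Y$. This is the MILP of \citet{FDA}, who always take $w=\zh$. A \emph{round} is a batch of calls that are all specified before any of them is answered.

Define $\rho:=\max_{y\in\Y}\|y\|^2/(\zh^Ty)^2$. Suppose that $z'\in\Z$ lies on the hyperplane $\zh^Tz'=\|\zh\|^2$, and that $z$ is the projection of $\zh$ onto the ray through $z'$. Then $\|z'-\zh\|^2=\|\zh\|^4/\|z\|^2-\|\zh\|^2$. The guarantee $4\rho\|\zh\|^4/(k+2)$ that \citet{FDA} prove on the hyperplane is therefore equivalent to
\begin{equation}\label{old}
\err(z)\le\frac{4\rho\,\|z\|^2\|z^*\|^2}{k+2}.
\end{equation}

We use a different hyperplane. Fix a number $\mu\ge\|z^*\|$; the choice $\mu=\|\zh\|$ is always valid. Define
$$w:=\zh+\frac{\mu}{\sqrt n}\one,\qquad \K:=\{z\in\Z: w^Tz\le2\mu^2\},\qquad h(c):=\max_{z\in\K}c^Tz,$$
$$\kappa:=\min\{\rho\mu^2,\ n\},\qquad \chi:=\min\{\kappa\ln(m+1),\ n\ln(n+1)\}.$$
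In these definitions, $\rho$ and $m$ may be replaced by any known upper bounds, including $+\infty$. The following lemma bounds the radius and the Gaussian width of $\K$.

\begin{lemma}\label{trunc}
We have $z^*\in\K$ and $\kappa\ge1$. Every point of $\K$ has norm at most $R:=2\mu\sqrt\kappa$. For a standard Gaussian vector $g$, we have $\E h(g)\le\omega:=\mu\sqrt{8\chi}$.
\end{lemma}
\noindent\textsc{Proof.} By \eqref{proj}, $w^Tz^*\le\|z^*\|^2+\mu\|z^*\|\le2\mu^2$. Also $\zh^Ty\le z^{*T}y\le\mu\|y\|$ for $y\in\Y$, so $\rho\mu^2\ge1$.

The set $\K$ is the convex hull of $0$ and the points $v=2\mu^2y/w^Ty$, $y\in\Y$. Since $y\ge0$, each of them satisfies $\|v\|\le2\mu^2\sqrt\rho$ and $\|v\|\le\one^Tv\le2\mu\sqrt n$. This gives the radius.

The expected maximum of $j$ centered Gaussian variables with variances at most $a^2$ is at most $a\sqrt{2\ln j}$. Hence $\E h(g)\le R\sqrt{2\ln(m+1)}$. Moreover, $h(g)\le2\mu\sqrt n\max\{0,g_1,\dots,g_n\}$, so $\E h(g)\le2\mu\sqrt{2n\ln(n+1)}$. $\Box$

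\section{Solution Methodology}

For $u\in\mathbb{R}^n$, let $v(u)$ maximize $(\zh-u)^Tv$ over $v\in\K$. One call gives $v(u)$: it is $2\mu^2$ times the solution of $\mathcal{M}(\zh-u,w)$, or $0$ if the optimal value is negative. The maximizer is unique for almost every $u$. The same call gives the dual value
$$D(u):=h(\zh-u)+\tfrac12\|u\|^2.$$
Because $z^*\in\K$, we have
\begin{equation}\label{weak}
D(u)\ge(\zh-u)^Tz^*+\tfrac12\|u\|^2=P(z^*)+\tfrac12\|u-z^*\|^2\ge P(z^*).
\end{equation}
Thus $2(D(u)-P(z))$ is a computable upper bound on $\err(z)$.

The algorithm keeps a feasible point $z$ and a dual point $u$, and makes its calls near a point between them, as in the stabilized column generation of \citet{Wentges}. Reweighting the answers lets it minimize a smoothed version of $D$ over a small ball without further calls. This device is due to \citet{Bubeck} and \citet{Resque}. Acceleration from minimization over balls is due to \citet{Ball}, and our step size $\gamma$ adapts the momentum damping of \citet{MS,Game}.

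Fix $\epsilon\in(0,1)$ and a parameter $L\in[1,4\chi]$. The basic choice is $L=1$; larger values trade calls for rounds. Start from $z=u=0$. Run \emph{stages} with $\Delta=\mu^2,\mu^2/2,\mu^2/4,\dots$, and stop after the first stage with $\Delta\le\epsilon\mu^2/2$. A stage uses the parameters
$$\sigma:=\frac{\Delta}{2\omega},\qquad r:=\sigma\sqrt L,\qquad \tau:=\Big(\frac{r^2}{\Delta}\Big)^{1/3},\qquad \delta:=\frac r\tau,$$
$$G:=e^{L/2}R,\qquad N:=\Big\lceil\frac{10^4\,\tau G^2}{\Delta}\Big\rceil,\qquad \eta:=\frac{r}{2G\sqrt N}.$$
They satisfy
\begin{equation}\label{par}
\tau^3=\frac{L\Delta}{32\chi\mu^2}\le\frac18,\qquad \delta^2=\tau\Delta\le\mu^2,\qquad \frac{G}{\sqrt N}\le\frac{\delta}{100\tau}.
\end{equation}
The stage repeats the following round.

\begin{enumerate}
\item Set $q:=(1-\tau)u+\tau z$. Draw independent standard Gaussian vectors $g_i,g_i'$ for $i=1,\dots,N$. In parallel, compute $v(u)$, $v(z)$, and all of
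$$v_i:=v(q+\sigma g_i),\qquad v_i':=v(q+\sigma g_i').$$
\item If $\min\{D(u),D(z)\}-P(z)\le\Delta$, replace $u$ by the point that attains this minimum and end the stage.
\item Let $\mathbb{B}$ be the ball with center $q$ and radius $r$, and let $\Pi_{\mathbb B}$ be the projection onto it. Define
$$W(p,g):=\exp\Big(\frac{(p-q)^Tg}{\sigma}-\frac{\|p-q\|^2}{2\sigma^2}\Big).$$
Starting from $p_1:=q$, compute for $i=1,\dots,N$
$$\hat d_i:=p_i-W(p_i,g_i)\,v_i,\qquad p_{i+1}:=\Pi_{\mathbb{B}}(p_i-\eta\hat d_i).$$
Let $\bar p$ and $\hat d$ be the averages of $p_1,\dots,p_N$ and of $\hat d_1,\dots,\hat d_N$.
\item Set $\gamma:=\min\{1,\ \delta/(8\tau\|\hat d\|)\}$, with $\gamma=1$ if $\hat d=0$. Replace $u$ by $u^+:=(1-\gamma)u+\gamma\bar p$. Replace $z$ by the projection $z^+$ of $\zh$ onto the cone generated by $z,v(z),v_1',\dots,v_N'$.
\end{enumerate}

Only Step 1 makes calls. The remaining work consists of $\Oh(nN)$ real operations and one explicit nonnegative least squares problem with $N+2$ columns.

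\begin{theorem}\label{upper}
The algorithm stops with probability one. It returns a nonnegative combination $z$ of generators and a point $u$ such that $\err(z)\le2(D(u)-P(z))\le\epsilon\mu^2$. The expected number of rounds is
$$\Oh\Big(\min\Big\{\frac\kappa\epsilon,\ \Big(\frac{\chi}{L\epsilon}\Big)^{1/3}\Big\}\Big),$$
and the expected total number of calls is $\Oh(e^L\kappa/\epsilon)$. The implied constants are absolute.
\end{theorem}

The proof, given later in this section, follows the smoothed gap
$$\Gamma:=D_\sigma(u)-P(z),\qquad\text{where}\quad D_\sigma(u):=\E\,h(\zh-u-\sigma g)+\tfrac12\|u\|^2.$$
The function $D_\sigma$ is convex. Jensen's inequality, the subadditivity of $h$, and Lemma \ref{trunc} give
\begin{equation}\label{smooth}
D\le D_\sigma\le D+\sigma\omega=D+\Delta/2.
\end{equation}
In particular, $\Gamma\ge0$ by \eqref{weak}. The next lemma shows that a round makes progress in expectation. A long move of $z$ raises $P$, while a short move implies that the move of $u$ lowers $D_\sigma$.

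\begin{lemma}\label{drift}
Consider a round that does not end the stage, and let $\Gamma^+$ be the smoothed gap after it. Conditionally on all earlier rounds,
$$\E\Gamma^+\le\Gamma-\frac{\tau\Delta}{40}-\frac{\Delta^2}{8R^2}.$$
\end{lemma}
\noindent\textsc{Proof.} The test in Step 2 does not depend on the Gaussian vectors of the current round. Since it fails, $\Gamma>\Delta$.

We first bound the iterates. The point $z$ is always the projection of $\zh$ onto a subcone of $\Z$, so $\|z\|^2=2P(z)\le2P(z^*)\le\mu^2$. Each point of $\mathbb{B}$ has the form $(1-\tau)u+\tau(z+x)$ with $\|x\|\le\delta\le\mu$. By induction over the rounds, $u$ and all points of $\mathbb{B}$ have norm at most $2\mu\le G$.

We next construct an affine minorant of $D_\sigma$. For a point $p$, put $\bar v(p):=\E\,v(p+\sigma g)$ and
$$\ell_p(x):=\E\big[(\zh-x-\sigma g)^Tv(p+\sigma g)\big]+\tfrac12\|p\|^2+p^T(x-p).$$
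This function has slope $p-\bar v(p)$, and satisfies $\ell_p\le D_\sigma$ and $\ell_p(p)=D_\sigma(p)$. Define $d_i:=p_i-\bar v(p_i)$. Let $\ell$, $d$, and $\tilde v$ be the averages of $\ell_{p_i}$, $d_i$, and $\bar v(p_i)$ over $i\le N$. Since $-g^Tv\le h(-g)$ for $v\in\K$, we have for all $x$
\begin{equation}\label{tangent}
\ell(x)\le(\zh-x)^T\tilde v+\tfrac12\|x\|^2+\Delta/2.
\end{equation}

For $p\in\mathbb{B}$, the weight $W(p,g)$ is the ratio of the Gaussian densities with covariance $\sigma^2I$ and centers $p$ and $q$, evaluated at $q+\sigma g$. Its second moment is $\exp(\|p-q\|^2/\sigma^2)\le e^L$. Hence
\begin{equation}\label{weight}
\E\big[W(p,g)\,v(q+\sigma g)\big]=\bar v(p),\qquad \E\big\|W(p,g)\,v(q+\sigma g)\big\|^2\le G^2.
\end{equation}
The point $p_i$ depends only on $g_1,\dots,g_{i-1}$. The vectors $\hat d_i-d_i$ are therefore martingale differences with second moments at most $G^2$, and $\E\|\hat d_i\|^2\le4G^2$.

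\emph{The dual step.} For $x\in\mathbb{B}$, we have
$$\|p_{i+1}-x\|^2\le\|p_i-x\|^2-2\eta\,\hat d_i^T(p_i-x)+\eta^2\|\hat d_i\|^2.$$
Sum over $i$, and choose $x$ to minimize $\hat d^Tx$ over $\mathbb{B}$. This gives
$$\frac1N\sum_id_i^T(p_i-q)\le-r\|\hat d\|+X,$$
where
$$X:=\frac{r^2}{2\eta N}+\frac{\eta}{2N}\sum_i\|\hat d_i\|^2+\Big|\frac1N\sum_i(d_i-\hat d_i)^T(p_i-q)\Big|.$$
Each of these three terms has expectation at most $rG/\sqrt N$. By \eqref{par}, $\E X\le0.03\,\delta^2$. Convexity, $r=\tau\delta$, and $\ell(u)\le D_\sigma(u)$ now give
\begin{align}
D_\sigma(\bar p)&\le\frac1N\sum_i\ell_{p_i}(p_i)=\ell(q)+\frac1N\sum_id_i^T(p_i-q)\notag\\
&\le(1-\tau)D_\sigma(u)+\tau\ell(z)-\tau\delta\|\hat d\|+X.\label{dual}
\end{align}

\emph{The primal step.} Put $t:=\|z^+-z\|$ and $J:=P(z^+)-P(z)$. By \eqref{proj}, $J\ge t^2/2$. Since the test fails, $(\zh-z)^Tv(z)=D(z)-P(z)>\Delta$. Comparing $z^+$ with $z+(\Delta/R^2)v(z)$, we also obtain $J\ge\Delta^2/(2R^2)$.

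For the analysis only, define
$$\hat v:=\frac1N\sum_iW(p_i,g_i')\,v_i',\qquad \xi:=\tilde v-\hat v,\qquad \zeta:=\|\xi\|+\|\hat d-d\|.$$
Condition on $g_1,\dots,g_N$. Then $\gamma$ and all the $p_i$ are fixed, and by \eqref{weight}, $\xi$ has mean zero and second moment at most $G^2/N$. Consequently,
\begin{equation}\label{noise}
\E[\gamma\xi]=0,\qquad 4\tau^2\,\E\zeta^2\le16\tau^2G^2/N\le0.0016\,\delta^2.
\end{equation}
The vector $\hat v$ lies in the cone of Step 4, so $(\zh-z^+)^T\hat v\le0$. Apply \eqref{tangent} at $z^+$, and use $\frac12\|z^+\|^2=P(z)+J$:
\begin{align}
\ell(z)&=\ell(z^+)+d^T(z-z^+)\le P(z)+J+\Delta/2+(\zh-z^+)^T\xi+t\|d\|\notag\\
&\le P(z)+J+\Delta/2+(\zh-z)^T\xi+t\|\hat d\|+t\zeta.\label{primal}
\end{align}

\emph{Combining the steps.} Put $a:=\gamma\tau\|\hat d\|\le\delta/8$. By convexity,
$$\Gamma^+-\Gamma\le\gamma\big(D_\sigma(\bar p)-D_\sigma(u)\big)-J.$$
Substitute \eqref{dual} and \eqref{primal}, and use $\Gamma>\Delta$, $\tau\Delta=\delta^2$, $\gamma\le1$, and $\tau\le\frac12$. We find
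$$\Gamma^+-\Gamma\le-\frac{\gamma\delta^2}2-\frac J2-a\delta+at+\tau t\zeta+X+\gamma\tau(\zh-z)^T\xi.$$
Moreover,
$$at+\tau t\zeta\le\frac{t^2}{8}+4a^2+4\tau^2\zeta^2\le\frac J4+\frac{a\delta}2+4\tau^2\zeta^2.$$
Either $\gamma=1$ or $a=\delta/8$. In both cases, $\gamma\delta^2/2+a\delta/2\ge\delta^2/16$. Taking expectations and using \eqref{noise}, we conclude that
$$\E\Gamma^+-\Gamma\le-\Big(\frac1{16}-0.0316\Big)\delta^2-\frac{\E J}{4}\le-\frac{\tau\Delta}{40}-\frac{\Delta^2}{8R^2}.\qquad\Box$$

\noindent\textsc{Proof of Theorem \ref{upper}.} Every stage starts with $D(u)-P(z)\le2\Delta$. For the first stage, this follows from $h(\zh)\le h(w)\le2\mu^2$. For the others, it follows from Step 2. By \eqref{smooth}, a stage starts with $\Gamma\le5\Delta/2$.

Let $T$ be the number of rounds of the stage in which the test fails. Sum Lemma \ref{drift} over the first $\min\{T,j\}$ rounds, use $\Gamma\ge0$, and let $j\to\infty$. This gives
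$$\E T\le\frac{100}{\tau+\Delta/R^2}.$$
Since $\tau+\Delta/R^2\le1$, the stage takes at most $101/(\tau+\Delta/R^2)$ rounds in expectation. Each round makes
$$2N+2=\Oh\Big(\frac{e^LR^2}{\Delta}\Big(\tau+\frac\Delta{R^2}\Big)\Big)$$
calls, so the stage makes $\Oh(e^LR^2/\Delta)$ calls in expectation.

Both $1/\tau=(32\chi\mu^2/(L\Delta))^{1/3}$ and $R^2/\Delta=4\kappa\mu^2/\Delta$ grow geometrically from one stage to the next, and the last stage has $\Delta>\epsilon\mu^2/4$. Summing over the stages proves both bounds. The accuracy follows from Step 2 and \eqref{weak}. $\Box$

\medskip
To obtain a rate, take $\epsilon=C\min\{\kappa/k,\ \chi/(Lk^3)\}$ with a large absolute constant $C$. If $\epsilon\ge1$, the point $z=0$ suffices. By Markov's inequality, with probability at least $2/3$ the algorithm returns within $k$ rounds a point with
\begin{equation}\label{rate}
\err(z)\le C\mu^2\min\Big\{\frac{\kappa}{k},\ \frac{\kappa\ln(m+1)}{Lk^3},\ \frac{n\ln(n+1)}{Lk^3}\Big\}.
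\end{equation}
The batches are largest in the last stage, where $\tau=\Oh(1/k)$. Since $\chi\ge\kappa\ln2$, we have $\kappa/\epsilon=\Oh(Lk^3)$. Hence no round makes more than $\Oh(e^LLk^2)$ calls.

If $\mu\le2\|z^*\|$, the first term of \eqref{rate} alone gives $\err(z)=\Oh(\rho\|z^*\|^4/k)$, which is the order of \eqref{old}. Such a $\mu$ can be found with $\Oh(\log n)$ preliminary runs at constant accuracy. One call gives $\lambda:=\max_{y\in\Y}\zh^Ty/\one^Ty$. By \eqref{proj}, $\lambda\le\|z^*\|$ and $\|z^*\|^2\le\lambda\one^Tz^*$, so $\mu=\lambda\sqrt n$ lies between $\|z^*\|$ and $\sqrt n\|z^*\|$. A run with $\epsilon=1/4$ gives $\|z\|^2\le\|z^*\|^2\le\|z\|^2+\mu^2/4$. If $\|z\|\ge\mu/2$, then $\mu\le2\|z^*\|$. Otherwise $\mu/\sqrt2\ge\|z^*\|$, and we repeat with this smaller value.

\subsection{Example}

Let $\Y\subseteq\{0,1\}^n$ contain the first unit vector, and let $\zh=(\alpha,1,\dots,1)$ with $0<\alpha\le1$, so that the first option may be rarely demanded. Suppose that $\|z^*\|\ge\|\zh\|/2$. Since $\rho\ge\alpha^{-2}$, the bound \eqref{old} needs at least order $n/(\alpha^2\epsilon)$ rounds to guarantee a small error $\epsilon\|\zh\|^2$. Theorem \ref{upper} with $L=1$ uses $\Oh(n/\epsilon)$ calls in $\Oh((n\log n/\epsilon)^{1/3})$ rounds, for every $\alpha$.

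If $\Y$ consists of the $n$ unit vectors and $\alpha=1$, every point of this accuracy involves at least $(1-\epsilon)n$ generators. For fixed $\epsilon$, our number of calls is therefore of optimal order among methods that build their output from the answers.

\section{Optimality of the Rate}

We prove the lower bound for a stronger type of call. The algorithm specifies any injective function $\phi:\{0,1\}^n\to\mathbb{R}$ and receives the maximizer of $\phi$ over $\Y$. This includes $\mathcal{M}(c,w)$ with lexicographic tie-breaking. It also includes nonlinear objectives and added constraints on $y$. The algorithm has no other access to $\Y$, and its computation is unrestricted.

\begin{theorem}\label{lower}
Let $k,Q\ge1$ and $\Lambda:=\ln(100n^2Q)$. Suppose that $6400k^2\Lambda\le n$ and $8\le\kappa_0\le n$. Let $\zh=\one$ and
$$\epsilon_0:=10^{-6}\min\Big\{1,\ \frac{\kappa_0}{k},\ \frac{n}{k^3\Lambda}\Big\}.$$
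No randomized algorithm with $k$ rounds of at most $Q$ calls can distinguish the case $\zh\in\Z$ from the case $\|z^*-\zh\|^2\ge\epsilon_0\|\zh\|^2$ with probability at least $2/3$ on all nonempty sets $\Y\subseteq\{0,1\}^n$ with $\rho\|\zh\|^2\le\kappa_0$.
\end{theorem}

A feasible point with $\err(z)<\epsilon_0\|\zh\|^2$ distinguishes the two cases, so such a point cannot be found either.

The hard set is built from $k$ Hamming balls with random centers and decreasing radii. For any fixed objective, a larger ball is very likely to contain a point at least as good as all points of the smaller ones. Each round then reveals only one center. Layers that are revealed one at a time go back to \citet{KUW} and \citet{Nem}. We also restrict the correlations with the centers, in the spirit of the wall function of \citet{Bubeck}.

We identify subsets of $\{1,\dots,n\}$ with their indicator vectors. All subsets below have size $s$, where
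$$s:=\big\lceil\max\{n/\kappa_0,\ 800k^2\Lambda\}\big\rceil,\qquad \beta:=\sqrt{2s\Lambda}.$$
The hypotheses give $s\le n/4$ and $\beta k\le s/20$. The quantity $|S\setminus B|$ is a metric on these subsets. Write $\C(B,r):=\{S:|S\setminus B|\le r\}$ for its balls. The following lemma makes the comparison between balls precise.

\begin{lemma}\label{conc}
Let $B$ be a uniformly random subset of size $s$.

(a) For each fixed $S$, we have $\Pr[\,|S\cap B|<s^2/n-\beta\,]\le e^{-\Lambda}$.

(b) Fix a family $\F$ of subsets and a function $\phi$. Let $M(B,r)$ be the maximum of $\phi$ over $\F\cap\C(B,r)$, or $-\infty$ if this family is empty. For each $r\ge4\beta$, there is $\theta\in[-\infty,\infty)$ such that
$$\Pr[M(B,r)<\theta]\le e^{-\Lambda}\qquad\text{and}\qquad\Pr[M(B,r-4\beta)>\theta]\le e^{-\Lambda}.$$
\end{lemma}
\noindent\textsc{Proof.} Let $F$ be $1$-Lipschitz for the metric, and reveal the elements of $B$ one at a time. Two choices of the next element can be coupled by a transposition so that the final sets are at distance at most $1$. The Doob martingale of $F(B)$ therefore has $s$ increments of absolute value at most $1$. By Azuma's inequality, each of the events $F\ge\E F+\beta$ and $F\le\E F-\beta$ has probability at most $e^{-\beta^2/(2s)}=e^{-\Lambda}$. Taking $F(B)=|S\cap B|$ proves (a).

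Next let $F$ be the distance to a family of probability at least $1/2$. Then $\E F\le\beta$, because otherwise $\Pr[F=0]\le e^{-\Lambda}<1/2$. Thus $B$ is within distance $2\beta$ of that family, except with probability $e^{-\Lambda}$.

Let $\theta$ be a median of $M(B,r-2\beta)$. Apply the last statement to the two families
$$\{B':M(B',r-2\beta)\ge\theta\}\qquad\text{and}\qquad\{B':M(B',r-2\beta)\le\theta\}.$$
If $B'$ is within distance $2\beta$ of $B$, then $\C(B,r-4\beta)\subseteq\C(B',r-2\beta)\subseteq\C(B,r)$. This proves (b). $\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{lower}.} Let $B_1,\dots,B_k$ be independent uniform subsets of size $s$. Independently, arrange $\{1,\dots,n\}$ in a uniformly random cyclic order, and let $B_{k+1},\dots,B_{k+n}$ be its $n$ arcs of length $s$. Each arc is a uniform subset, and the arcs sum to $s\one$.

Put $r_j:=4\beta(k+1-j)$ for $j\le k$, and $r_j:=0$ for $j>k$. For $0\le t\le k$, define
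$$\F_t:=\{S:\ |S\cap B_j|\ge s^2/n-\beta\ \text{ for all } j\le t\},$$
$$\Y_t:=\F_t\cap\bigcup_{j\le t}\C(B_j,r_j),\qquad \Y':=\F_k\cap\bigcup_{j\le k+n}\C(B_j,r_j).$$
The two instances are $\Y_k$ and $\Y'$. All their points have $s$ ones, so $\rho\|\zh\|^2=n/s\le\kappa_0$. Every $S\in\C(B_t,r_t)$ satisfies $|S\cap B_t|\ge s-4\beta k\ge s^2/n$. Therefore,
\begin{equation}\label{inc}
\F_{t-1}\cap\C(B_t,r_t)\subseteq\Y_t\qquad(1\le t\le k).
\end{equation}

\emph{The two distances.} By Lemma \ref{conc}(a), all the sets $B_j$ belong to $\F_k$, except with probability $2nke^{-\Lambda}$. In that case, $B_1\in\Y_t$ for every $t\ge1$. Moreover, $\Y'$ contains all the arcs, so its cone contains $\zh$.

For $\Y_k$, consider the vector
$$x:=\sum_{j\le k}\Big(\one_{B_j}-\frac sn\one\Big).$$
Its summands are independent, centered, and orthogonal to $\one$. Hence $\E\|x\|^2\le ks$, and $\|x\|^2\le20ks$ with probability at least $0.95$. Every $S\in\Y_k$ lies in $\F_k$ and in one of the first $k$ balls, so
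\begin{equation}\label{sep}
x^T\one_S\ge(s-4\beta k-s^2/n)-(k-1)\beta\ge s/2.
\end{equation}
The vector $x-\frac12\one$ thus has a nonnegative inner product with each generator in $\Y_k$, and inner product $-n/2$ with $\zh$. When $\|x\|^2\le20ks$, the squared distance from $\zh$ to the cone of $\Y_k$ is therefore at least
$$\frac{n^2/4}{20ks+n/4}\ge\frac n{81}\min\Big\{1,\frac{n}{ks}\Big\}\ge\epsilon_0\|\zh\|^2.$$
The last step uses $s\le2\max\{n/\kappa_0,800k^2\Lambda\}$.

\emph{The answers agree.} Fix the random choices of the algorithm. Consider an auxiliary run in which the calls of round $t$ are answered from $\Y_t$. If $\Y_t$ is empty, a fixed set is returned. If the answers are inconsistent, the algorithm continues in any fixed way within its budget. In this run, the calls of round $t$ depend only on $B_1,\dots,B_{t-1}$. Condition on these sets, and fix one such call $\phi$.

Apply Lemma \ref{conc}(b) with $\F=\F_{t-1}$ and $r=r_t$. Each $B_j$ with $j\ge t$ is still uniform, and $r_j\le r_t-4\beta$ for $j>t$. Hence, except with probability $(k+n)e^{-\Lambda}$,
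$$M(B_j,r_j)\le\theta\le M(B_t,r_t)\qquad\text{for all }j>t.$$
Each point of $\Y'$ belongs either to $\Y_t$ or to $\F_{t-1}\cap\C(B_j,r_j)$ for some $j>t$. By \eqref{inc}, the maximum of $\phi$ over $\Y'$ is then at most its maximum over $\Y_t$.

The maximizer over $\Y_t$, when it exists, depends only on $B_1,\dots,B_t$. By Lemma \ref{conc}(a), it belongs to $\F_k$, and hence to $\Y_k\subseteq\Y'$, except with probability $ke^{-\Lambda}$. Thus, except with probability $3ne^{-\Lambda}$, either $\Y_t$ is empty or $\Y_t$, $\Y_k$, and $\Y'$ give the same answer to $\phi$.

\emph{Conclusion.} There are at most $kQ$ calls, so the exceptional events have total probability at most
$$(3nkQ+2nk)e^{-\Lambda}+0.05\le0.1.$$
Outside these events, induction on the rounds shows that the runs on $\Y_k$ and on $\Y'$ both coincide with the auxiliary run. Their outputs are equal, whereas the correct outputs differ. An algorithm that errs with probability at most $1/3$ on each instance would nevertheless be correct on both, outside these events, with probability at least $1-0.1-2/3>0$. This is a contradiction. $\Box$

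\medskip
The two theorems determine the best rate up to one logarithm.

\begin{corollary}\label{minimax}
Assume the hypotheses of Theorem \ref{lower}, with $n$ sufficiently large and $Q\ge n^2$. Let $\mathcal{E}$ be the best bound on $\err(z)/\|\zh\|^2$ that an algorithm with $k$ rounds of $Q$ calls can guarantee, with probability $2/3$, on all instances with $\rho\|\zh\|^2\le\kappa_0$. For absolute constants $c,C>0$,
$$c\min\Big\{1,\frac{\kappa_0}{k},\frac{n}{k^3\ln Q}\Big\}\le\mathcal{E}\le C\min\Big\{1,\frac{\kappa_0}{k},\frac{n\ln n}{k^3\ln Q}\Big\}.$$
The bounds with $\kappa_0=n$ also hold when $\rho$ is unrestricted.
\end{corollary}
\noindent\textsc{Proof.} Since $\Lambda=\Oh(\ln Q)$, the lower bound follows from Theorem \ref{lower}. For the upper bound, use \eqref{rate} with $\mu=\|\zh\|$, $\kappa=\kappa_0$, $\chi=n\ln(n+1)$, and $L=\frac14\ln Q$. Since $k^2\ln Q\le n$, this value of $L$ is admissible, and each round makes $\Oh(Q^{1/4}n)\le Q$ calls. The term $1$ is attained by $z=0$. $\Box$

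\medskip
The same instances show that the bound of \citet{CGJS} is nearly optimal over a range of accuracies. The function $f(c):=\max_{y\in\Y}c^T(y/s-\one/n)$ is convex and $2$-Lipschitz in the $\ell_\infty$ norm, and one call gives its value and a subgradient. Its minimum over $[-1,1]^n$ is $0$ for $\Y'$. For $\Y_k$, it is at most $-1/(2\|x\|_\infty)$, by \eqref{sep}. The coordinates of $x$ are centered binomial variables, so Bernstein's inequality gives $\|x\|_\infty=\Oh(\sqrt{(ks/n)\ln n}+\ln n)$ with probability at least $0.95$. Take $\kappa_0=n$ and $Q$ polynomial in $n$. It follows that approximating this minimum within $\epsilon$ requires $\tilde\Omega(n^{1/3}\epsilon^{-2/3})$ rounds whenever $n^{-1/4}\le\epsilon\le(\ln n)^{-2}$.

\section{Conclusions}

We showed that the distance to a cone with nonnegative generators can be approximated, together with a feasible point and a certificate, using $\Oh((n\log n/\epsilon)^{1/3})$ rounds and $\Oh(\min\{\rho,n\}/\epsilon)$ calls in expectation, for a unit target. The earlier guarantee was $\Oh(\rho/\epsilon)$ for both quantities. For up to order $\sqrt{n/\log Q}$ rounds, our convergence rate is optimal within a factor $\Oh(\log n)$, already for binary generators. We do not determine the best rate beyond that range. The constants have not been optimized, and the algorithm has not been tested numerically.

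\end{document}
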